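# Central Limit Theorems for Conditional Random Fields with Generic Weights: A Percolation Criterion and a Sharp Treewidth Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves a Central Limit Theorem for the feature sums of finite Conditional Random Fields on arbitrary graphs with $n$ vertices, given arbitrary fixed observations. The potentials of the model define an independent percolation process. Suppose that its clusters satisfy a Lindeberg condition at the scale $\sqrt n$. Then, for all weights outside a set of vanishing Lebesgue measure, the feature sums are asymptotically normal whenever their covariance is at least of order $n$. Under the same conditions, the Maximum Likelihood estimate is asymptotically normal and the plug-in variance estimate is consistent. For bounded features and offsets on graphs of bounded degree, the Lindeberg condition holds at every interaction strength if the treewidth is $o(\log\log n)$. This threshold is exact, and a minor-closed class of graphs has the Central Limit property in this sense if and only if its treewidth is bounded. For linear chains with stationary observations, the Lindeberg condition requires only a first moment of the features.

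## 1 INTRODUCTION

A Conditional Random Field (Lafferty et al., 2001) describes the labels on a graph, given observed data, by an exponential family. Often the model is fitted to a single large sequence or network. Confidence regions then rest on a Central Limit Theorem for the feature sums, whose terms are neither independent nor identically distributed.

Xiang and Neville (2011) stated such a theorem for weakly dependent networks. Sinn and Chen (2013) reported a flaw in its proof and derived a theorem for linear chains from that of Dobrushin (1956). They assume ergodic observations and exponential moments of the features, and they ask whether their variance estimate remains consistent when the weights are estimated. For further results on chains, see Kifer (1998), Peligrad (2012) and Hafouta (2026).

On other graphs, the standard routes to normality require weak interactions or mixing (Künsch, 1982; Janžura, 1997; Lee et al., 2025), ferromagnetic interactions (Newman, 1980; Giardinà et al., 2015), or a zero-free region for the partition function (Michelen and Sahasrabudhe, 2019). Theorems for conditionally centered sums (Comets and Janžura, 1998; Deb, 2025) avoid these hypotheses, but they concern pseudo-likelihood scores rather than feature sums. Some restriction is unavoidable if every weight vector is to be covered, since normality already fails for the Ising model on a binary tree (Kesten and Stigum, 1966).

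This paper shows that much more is true for *generic* weights, meaning all weights outside a set whose Lebesgue measure tends to zero. The set may depend on $n$ and on the observations. The results are as follows.

- Theorem 1 bounds the Wasserstein distance to normality, integrated over the weights at which the variance is non-degenerate, by $CL^{1/4}$. Here $L$ is a Lindeberg functional of an independent percolation process. The constant does not depend on the graph, the label set, the features or the observations.
- Theorem 2 shows that $L\to0$ in three cases. The first is chains with uniformly integrable features. The second is trees of bounded degree with bounded features, when the edge coefficients $\ell_n$ satisfy $\ell_n\log n\to\infty$. The third is bounded models on graphs of bounded degree and treewidth $o(\log\log n)$.
- Theorem 3 shows that the last two conditions are sharp. Just beyond them, normality can fail at every weight in an interval.
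- Theorem 4 treats Maximum Likelihood estimation, variance estimation with estimated weights, and the Wald and likelihood ratio statistics. It assumes $L\to0$, generic weights and non-degenerate covariance.

The proof borrows several ideas. Splitting a potential into a constant and a remainder is the Fortuin–Kasteleyn construction, in the general form of Edwards and Sokal (1988). Comparison with independent percolation is a classical tool for proving uniqueness (van den Berg and Maes, 1994; Newman, 1994). Exploring from random seeds is the ghost field method (Aizenman and Barsky, 1987; Vanneuville, 2023). Integrating a variance over a parameter is familiar from spin glasses (Ghirlanda and Guerra, 1998), where Chatterjee and Crawford (2009) applied Stein's method to the energy. Le Cam (1970) obtained regularity at almost every parameter for independent data.

The new ingredient is a coupling in which the seeds absorb a small change of the weights, while the law of the explored region does not depend on the weights at all.

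Section 2 introduces the model. Section 3 contains the Central Limit Theorems, and Section 4 applies them to estimation. Section 5 constructs the counterexamples, and Section 6 lists open problems.

## 2 CONDITIONAL RANDOM FIELDS

**Preliminaries.** The symbol $|\cdot|$ denotes Euclidean norm, cardinality or Lebesgue measure. For symmetric matrices, $\|\cdot\|$ is the operator norm and $\succeq$ is the positive semidefinite order. The Wasserstein distances of orders one and two are denoted by $W_1\le W_2$.

**Definition.** A *model* consists of a set $V$ of $n$ vertices, a finite label set $\mathcal Y$, and finitely many *factors* $a$. Each factor has a non-empty *scope* $V_a\subset V$, a *feature vector* $f_a(x,y)\in\mathbb R^d$ and a known *offset* $b_a(x,y)\in\mathbb R$. Both depend on $y\in\mathcal Y^V$ only through the labels in $V_a$. The observations $x$ are arbitrary and fixed, and we drop them from the notation.

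For weights $\lambda\in\mathbb R^d$, the labels $Y$ have the distribution
$$
\mathbb P_\lambda(y)=\frac1{Z(\lambda)}\prod_a m_a(\lambda,y),\qquad m_a(\lambda,y)=\exp\big(b_a(y)+\lambda^Tf_a(y)\big).
$$
The model is *on the graph* $G$ if $G$ has vertex set $V$ and the scopes are distinct cliques of $G$. It is *$B$-bounded* if $|f_a|\le B$ and $|b_a|\le B$ for all $a$.

**Properties.** The feature sum $S=\sum_af_a(Y)$ satisfies
$$
\mu(\lambda):=\mathbb E_\lambda S=\nabla\log Z(\lambda),\qquad I(\lambda):=\tfrac1n\operatorname{Cov}_\lambda(S)=\tfrac1n\nabla^2\log Z(\lambda).
$$
For $U\subset V$, the *free model* on $U$ keeps only the factors with $V_a\subset U$. Its distribution, partition function, feature sum and mean are written $\mathbb P^U_\lambda$, $Z^U$, $S^U$ and $\mu^U$.

**The percolation process.** Fix a bounded open set $\Lambda\subset\mathbb R^d$ and put
$$
\ell_a=\frac{\inf_{\lambda\in\Lambda,\,y}m_a(\lambda,y)}{\sup_{\lambda\in\Lambda,\,y}m_a(\lambda,y)},\qquad F_a=1+\max_y|f_a(y)|.
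$$
The coefficient $\ell_a$ is the ratio in Proposition 1(ii) of Sinn and Chen (2013), made uniform over $\Lambda$.

Declare the factors *closed* independently with probabilities $\ell_a$, and *open* otherwise. Two vertices are *linked* if they are equal or joined by a chain of overlapping scopes of open factors. Let $C_a$ be the set of all factors whose scope contains a vertex linked to a vertex of $V_a$. Define
$$
K_a=\sum_{a'\in C_a}F_{a'},\qquad \Theta(t)=\frac1n\sum_aF_a\,\mathbb E\min\{1,tK_a\},\qquad L=\Theta(n^{-1/2}).
$$
Note that $\Theta(Rt)\le R\,\Theta(t)$ for $R\ge1$.

If the features are bounded and the number of factors is of order $n$, then $L\to0$ says that the cluster of a uniformly chosen factor has size $o(\sqrt n)$ in probability. No moment of the cluster size is involved.

## 3 CENTRAL LIMIT THEOREMS

For a unit vector $u$ with $u^TI(\lambda)u>0$, let $\mathcal E(\lambda,u)$ be the $W_1$ distance between $\mathcal N(0,1)$ and the law under $\mathbb P_\lambda$ of
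$$
\frac{u^T(S-\mu(\lambda))}{\sqrt{n\,u^TI(\lambda)u}}.
$$
Both laws have second moment one, so $\mathcal E\le2$.

### 3.1 Stein's Bound

We use the following consequence of Lemma 2.4 in Chen et al. (2011). For an integrable random variable $\zeta$,
$$
W_1(\zeta,\mathcal N(0,1))\le\sup_\varphi\big|\mathbb E[\varphi'(\zeta)-\zeta\varphi(\zeta)]\big|. \tag{1}
$$
The supremum is over differentiable $\varphi$ such that $|\varphi|\le2$, $|\varphi'|\le1$ and $\varphi'$ is $2$-Lipschitz.

### 3.2 The General Case

**Assumptions.** For limit statements we consider a sequence of models with $n\to\infty$. The dimension $d$ and the set $\Lambda$ are fixed, and everything else may vary with $n$.

(A1) $L\to0$.

(A2) The weights $\lambda_n$ under consideration satisfy $I(\lambda_n)\succeq\kappa\,\mathrm{Id}$ for some fixed $\kappa>0$.

**Main result.**

**Theorem 1.** *(i) For every closed cube $Q\subset\Lambda$ and every $\kappa>0$ there is a constant $C=C(Q,\Lambda,\kappa)$ such that, for every model and every unit vector $u$,*
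$$
\int_{\{\lambda\in Q:\ u^TI(\lambda)u\ge\kappa\}}\mathcal E(\lambda,u)\,d\lambda\le C\,L^{1/4}.
$$

*(ii) Under (A1) there are sets $\Lambda_n\subset\Lambda$ with $|\Lambda\setminus\Lambda_n|\to0$ such that, for every $R>0$,*
$$
\sup_{\lambda\in\Lambda_n}\sup_{|h|\le R}\Big|\log\mathbb E_\lambda\exp\Big(\frac{h^T(S-\mu(\lambda))}{\sqrt n}\Big)-\frac12h^TI(\lambda)h\Big|\to0. \tag{2}
$$
*If $\lambda_n\in\Lambda_n$ satisfy (A2), then under $\mathbb P_{\lambda_n}$,*
$$
\zeta_n:=(nI(\lambda_n))^{-1/2}(S-\mu(\lambda_n))\xrightarrow{d}\mathcal N(0,\mathrm{Id}).
$$

The idea is to show that, for most $\lambda$, changing the weights by $O(n^{-1/2})$ merely translates the law of $S/\sqrt n$, up to a small error. For a normal law, exponential tilting is exactly a translation, and (1) provides a stable converse.

**Proofs.** We need two lemmas. Fix $Q$, and choose $\rho\in(0,1]$ such that the closed $\rho$-neighborhood of $Q$ lies in $\Lambda$.

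**Lemma 1.** *For each $t>0$ there is a probability law $\pi_t$ on the subsets of $V$ with the following property. For every $\lambda\in Q$ and $|z|\le t$, one can construct labels $Y\sim\mathbb P_{\lambda+z}$, a sigma-field $\mathcal H$, an $\mathcal H$-measurable set $U\sim\pi_t$ and a random vector $N$ such that:*

*(a) $\mathbb E\sum_{a:\,V_a\not\subset U}F_a\le2n\Theta(t)$;*

*(b) given $\mathcal H$, the labels on $U$ have the law $\mathbb P^U_\lambda$;*

*(c) $S+N-S^U$ is $\mathcal H$-measurable;*

*(d) $\mathbb E[N\mid Y]=0$ and $\mathbb E|N|^2\le2n\Theta(t)/\rho^2$.*

The law $\pi_t$ depends on neither $\lambda$ nor $z$, and the weights in (b) are $\lambda$ rather than $\lambda+z$.

*Proof. Step 1: auxiliary bits.* Let $c_a=\inf_{\lambda'\in\Lambda,\,y}m_a(\lambda',y)$ and put
$$
p_a(y)=\frac{c_a}{m_a(\lambda,y)},\qquad p_a'(y)=\exp\big(-tF_a-z^Tf_a(y)\big).
$$
Then
$$
\ell_a\le p_a(y)\le e^{-\rho|f_a(y)|},\qquad e^{-2tF_a}\le p'_a(y)\le1. \tag{3}
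$$
For the upper bound on $p_a(y)$ when $f_a(y)\ne0$, take $\lambda'=\lambda-\rho f_a(y)/|f_a(y)|$ in the infimum.

Sample $Y\sim\mathbb P_{\lambda+z}$. Given $Y$, sample independent bits $\eta_a,\eta'_a\in\{0,1\}$ which vanish with probabilities $p_a(Y)$ and $p'_a(Y)$. The joint probability of $(y,\eta,\eta')$ is proportional to $\prod_aw_aw'_a$, where
$$
w_a=\begin{cases}c_a,&\eta_a=0,\\ m_a(\lambda,y)-c_a,&\eta_a=1,\end{cases}
\qquad
w'_a=\begin{cases}e^{-tF_a},&\eta'_a=0,\\ e^{z^Tf_a(y)}-e^{-tF_a},&\eta'_a=1.\end{cases} \tag{4}
$$

*Step 2: an exploration.* We test bits one at a time and keep a record. The *threshold* of $\eta_a$ is $\ell_a$, and that of $\eta'_a$ is $e^{-2tF_a}$.

To test a bit of factor $a$ with threshold $\theta$, let $q$ be the conditional probability that the bit vanishes, given the record so far. The test *succeeds* if the bit vanishes and a fresh uniform variable on $[0,1]$ is at most $\theta/q$. In that case we record only the success. Otherwise we record the failure, the value of the bit and the labels on $V_a$, and we call the vertices of $V_a$ *exposed*.

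The event of seeing a given record depends only on $Y$, the bits tested in that record, and the uniform variables already used. Given $Y$, an untested bit is independent of these. Hence (3) gives $q\ge\theta$. Each test therefore succeeds with conditional probability exactly $\theta$, whatever the record.

Fix an order of the factors. First test all the bits $\eta'_a$. Then, as long as some untested $\eta_a$ has an exposed vertex in its scope, test the first such bit. Let $\mathcal H$ be generated by the final record, and let $U$ be the set of vertices that are never exposed. The untested bits are exactly the $\eta_a$ with $V_a\subset U$.

*Step 3: the law of $U$.* The next bit to be tested is determined by the earlier successes and failures. So these outcomes have the same law as if each were decided in advance by an independent coin.

Consequently, $V\setminus U$ has the following law. Run the percolation of Section 2, independently *mark* each factor with probability $1-e^{-2tF_a}$, and take all vertices linked to the scope of a marked factor. This description defines $\pi_t$ and involves neither $\lambda$ nor $z$. In it, $V_a\not\subset U$ exactly when $C_a$ contains a marked factor. This has probability
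$$
\mathbb E[1-e^{-2tK_a}]\le2\,\mathbb E\min\{1,tK_a\},
$$
which proves (a).

*Step 4: the remaining labels.* A final record fixes the exposed labels and the tested bits, and confines each uniform variable to a fixed interval. It imposes no other constraint.

In (4), the weight of every tested bit is now constant, because either the bit vanishes or its whole scope is exposed. Summing over the untested bits leaves $\prod_{V_a\subset U}m_a(\lambda,y)$. This proves (b).

*Step 5: the vector $N$.* Put $G_a=\eta_af_a(Y)/(1-p_a(Y))$, with $G_a=0$ if $f_a(Y)=0$, and define
$$
N=\sum_{a:\,V_a\not\subset U}\big(G_a-f_a(Y)\big).
$$
Then $S+N-S^U=\sum_{V_a\not\subset U}G_a$. The record determines each term, since either $\eta_a=0$ or $V_a$ is exposed. This proves (c).

Given $Y$, the vectors $G_a-f_a(Y)$ are independent and centered. By (3) and the inequality $s^2\le e^s-1$ for $s\ge0$, their conditional second moments are
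$$
\frac{|f_a|^2p_a}{1-p_a}\le\frac{|f_a|^2}{e^{\rho|f_a|}-1}\le\rho^{-2},
$$
or zero if $f_a=0$. In the order of testing, the terms of $N$ are martingale differences for the filtration generated by $Y$ and the bits and uniform variables used so far. Thus $\mathbb E[N\mid Y]=0$, and $\mathbb E|N|^2$ is at most $\rho^{-2}$ times the expected number of terms. Since $F_a\ge1$, (a) gives (d). □

Let $\nu(\lambda)$ be the law of $(S-\mu(\lambda))/\sqrt n$ under $\mathbb P_\lambda$.

**Lemma 2.** *For each $t>0$ there is a continuous function $D(\lambda,z)\ge0$, defined for $\lambda\in Q$ and $|z|\le t$, such that*
$$
\|I(\lambda+z)-I(\lambda)\|\le D(\lambda,z),\qquad I(\lambda+z)\succeq I(\lambda)-D(\lambda,0)\,\mathrm{Id}, \tag{5}
$$
$$
W_2\big(\nu(\lambda+z),\nu(\lambda)\big)^2\le4D(\lambda,z), \tag{6}
$$
$$
\int_QD(\lambda,z)\,d\lambda\le C_0\,\Theta(t). \tag{7}
$$
*The constant $C_0$ depends only on $Q$ and $\rho$.*

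*Proof.* Put $\Psi(\lambda)=\sum_U\pi_t(U)\log Z^U(\lambda)$ and $\beta=2\Theta(t)/\rho^2$. In the coupling of Lemma 1, write
$$
S+N-\mu(\lambda+z)=T_1+T_2,\qquad T_1=S^U-\mu^U(\lambda).
$$
By (b), $\mathbb E[T_1\mid\mathcal H]=0$ and the law of $T_1$ does not depend on $z$. Since $\pi_t$ does not depend on $\lambda$, we have $\operatorname{Cov}(T_1)=\nabla^2\Psi(\lambda)$. By (c) and (d), $T_2$ is $\mathcal H$-measurable and centered, and $N$ is uncorrelated with $S$. Therefore
$$
nI(\lambda+z)+\operatorname{Cov}(N)=\nabla^2\Psi(\lambda)+\operatorname{Cov}(T_2).
$$
As $\operatorname{Cov}(N)\preceq n\beta\,\mathrm{Id}$, it follows that
$$
\Gamma(\lambda,z):=I(\lambda+z)-\tfrac1n\nabla^2\Psi(\lambda)+2\beta\,\mathrm{Id}\ \succeq\ \tfrac1n\operatorname{Cov}(T_2)+\beta\,\mathrm{Id}\ \succeq\ 0.
$$
Define $D(\lambda,z)=\operatorname{tr}\Gamma(\lambda,z)+\operatorname{tr}\Gamma(\lambda,0)$. The identity $I(\lambda+z)-I(\lambda)=\Gamma(\lambda,z)-\Gamma(\lambda,0)$ gives (5).

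The squared $W_2$ distance between $\nu(\lambda+z)$ and the law of $T_1/\sqrt n$ is at most
$$
\tfrac1n\mathbb E|T_2-N|^2\le\tfrac2n\mathbb E|T_2|^2+2\beta\le2\operatorname{tr}\Gamma(\lambda,z).
$$
Using this at $z$ and at $0$, together with the triangle inequality, gives (6).

Finally, consider the vector field $\mathbf v(\lambda)=\frac1n\big(\mu(\lambda+z)-\nabla\Psi(\lambda)\big)$. We have $\operatorname{tr}\Gamma(\lambda,z)=\operatorname{div}\mathbf v(\lambda)+2d\beta$. Also $\mathbf v(\lambda)=\frac1n\mathbb E[S-S^U]$, which has norm at most $2\Theta(t)$ by (a). The divergence theorem yields
$$
\int_Q\operatorname{tr}\Gamma(\lambda,z)\,d\lambda\le2\Theta(t)\operatorname{area}(\partial Q)+2d\beta|Q|,
$$
where $\operatorname{area}(\partial Q)=2$ if $d=1$. This proves (7). □

*Proof of Theorem 1.* (i) Since $\mathcal E\le2$, we may assume $L\le1$. Apply Lemma 2 with $t=n^{-1/2}$. Fix $\lambda\in Q$ with $\sigma^2:=u^TI(\lambda)u\ge\kappa$, and fix $h\in(0,1]$.

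Put $\xi=u^T(S-\mu(\lambda))/\sqrt n$ and $\zeta=\xi/\sigma$. Write $E_s$ for expectation under $\mathbb P_{\lambda+stu}$, which is the tilt of $\mathbb P_\lambda$ by $e^{s\xi}$. Under this law, $\xi$ has variance $v(s)=u^TI(\lambda+stu)u$. Let
$$
\tau=E_h\xi=\int_0^hv(s)\,ds,\qquad \gamma=\Big|\frac{\tau}{h\sigma^2}-1\Big|.
$$
By (5),
$$
\gamma\le\sigma^{-2}\int_0^1D(\lambda,shtu)\,ds. \tag{8}
$$

Take $\varphi$ as in (1) and put $\psi(s)=E_s\varphi(\zeta)$. We expand $\psi(h)$ in two ways. First, $\psi'(0)=\sigma E_0[\zeta\varphi(\zeta)]$ and
$$
|\psi''(s)|=\big|E_s\big[(\varphi(\zeta)-\psi(s))(\xi-E_s\xi)^2\big]\big|\le4v(s).
$$
Hence
$$
\big|\psi(h)-\psi(0)-h\sigma E_0[\zeta\varphi(\zeta)]\big|\le4h\tau.
$$

Second, write $D_h=D(\lambda,htu)$. By (6), the law of $\xi-\tau$ under $E_h$ is within $W_1$ distance $2\sqrt{D_h}$ of the law of $\xi$ under $E_0$. So $\psi(h)$ is within $2\sqrt{D_h}/\sigma$ of $E_0\varphi(\zeta+\tau/\sigma)$. Taylor's formula then gives
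$$
\Big|\psi(h)-\psi(0)-\frac\tau\sigma E_0\varphi'(\zeta)\Big|\le\frac{\tau^2}{\sigma^2}+\frac{2\sqrt{D_h}}\sigma.
$$

Subtract the two expansions, divide by $h\sigma$, and apply (1):
$$
\mathcal E(\lambda,u)\le\gamma+\frac{4\tau}\sigma+\frac{\tau^2}{h\sigma^3}+\frac{2\sqrt{D_h}}{h\sigma^2}.
$$
If $\gamma\le1$, then $\tau\le2h\sigma^2$. If $\gamma>1$, then $\mathcal E\le2\gamma$. In both cases,
$$
\mathcal E(\lambda,u)\le2\gamma+12h\sigma+\frac{2\sqrt{D_h}}{h\sigma^2}.
$$

For $j\ge0$, let $Q_j=\{\lambda\in Q:4^j\kappa\le\sigma^2<4^{j+1}\kappa\}$, and on this set take $h=2^{-j}L^{1/4}$. By (7), (8) and the Cauchy–Schwarz inequality,
$$
\int_{Q_j}\mathcal E\,d\lambda\le\frac{2C_0L}{4^j\kappa}+24\sqrt\kappa\,|Q_j|\,L^{1/4}+\frac{2\sqrt{C_0|Q|}}{2^j\kappa}L^{1/4}.
$$
Summing over $j$ proves (i).

(ii) Let $r(\lambda,h)$ be the difference inside the absolute value in (2). By Taylor's formula,
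$$
r(\lambda,h)=\int_0^1(1-s)\,h^T\big[I(\lambda+sh/\sqrt n)-I(\lambda)\big]h\,ds.
$$
Fix $R\ge1$ and apply Lemma 2 with $t=R\sqrt{d/n}$, so that $\Theta(t)\le R\sqrt d\,L\to0$. By (5) and (7), $r(\cdot,h)\to0$ in $L^1(Q)$ for each $h\in[-R,R]^d$.

By the second part of (5), the function $h\mapsto r(\lambda,h)+\frac12D(\lambda,0)|h|^2$ is convex on $[-R,R]^d$. Its value and gradient vanish at the origin, so it lies between zero and its maximum over the corners. Consequently,
$$
r^*_R(\lambda):=\sup_{h\in[-R,R]^d}|r(\lambda,h)|\le\sum_{h\in\{-R,R\}^d}|r(\lambda,h)|+dR^2D(\lambda,0).
$$
Thus $r^*_R\to0$ in $L^1(Q)$. Finitely many cubes cover $\Lambda$ up to a set of arbitrarily small measure, so $r^*_R\to0$ in measure on $\Lambda$.

If $R_n\to\infty$ slowly enough, the sets $\Lambda_n=\{\lambda\in\Lambda:r^*_{R_n}(\lambda)\le1/R_n\}$ satisfy $|\Lambda\setminus\Lambda_n|\to0$ and (2). Under (A2), substitute $h=I(\lambda_n)^{-1/2}k$ in (2). The moment generating function of $\zeta_n$ then converges to $e^{|k|^2/2}$ for every $k\in\mathbb R^d$, which implies convergence in distribution. □

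### 3.3 Chains, Trees and Treewidth

We now verify (A1) in situations where the interactions need not be weak.

**Theorem 2.** *(i) Consider the linear chain on $\{1,\dots,n\}$ with features $f(x_t,y_{t-1},y_t)$, $2\le t\le n$, and no offsets. Then (A1) holds if*
$$
\lim_{B\to\infty}\limsup_{n\to\infty}\frac1n\sum_tF_t\,\mathbf 1(F_t>B)=0.
$$
*In particular, it holds for almost every realization of a stationary process $(X_t)$ with $\mathbb E\max_{i,j}|f(X_1,i,j)|<\infty$.*

*(ii) Consider a model on a forest of maximum degree at most $\Delta$, with $|f_a|\le B$ and arbitrary offsets. If $\ell_a\ge\ell_n$ for all edge factors, then*
$$
L\le Cn^{-c\ell_n},
$$
*where $C,c>0$ depend only on $\Delta$ and $B$. Thus (A1) holds if $\ell_n\log n\to\infty$.*

*(iii) Consider a $B$-bounded model on a graph of maximum degree at most $\Delta$ and treewidth at most $w$, where $w\ge1$. Then*
$$
L\le Cw^2n^{-\exp(-Cw)},
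$$
*where $C$ depends only on $\Delta$, $B$ and $\Lambda$. Thus (A1) holds if $w=o(\log\log n)$.*

Parts (ii) and (iii) rest on a small fractional moment of the cluster size.

**Lemma 3.** *Take a forest with at most $n$ vertices and maximum degree at most $k$, where $k\ge1$. Close its edges independently, each with probability at least $\ell>0$, and let $\mathcal C(v)$ be the open cluster of $v$. With $\epsilon=\log(1+\ell/2)/\log(k+1)$,*
$$
\sum_v\mathbb E\min\{1,|\mathcal C(v)|/\sqrt n\}\le3n^{1-\epsilon/2}.
$$

*Proof.* By monotonicity we may assume that all closing probabilities equal $\ell$. Root each component. Let $M_v$ count $v$ and its descendants in $\mathcal C(v)$, and put $g_v=\mathbb EM_v^{1+\epsilon}$.

The variable $M_v$ is $1$ plus the sum of $M_{v'}$ over the children $v'$ joined to $v$ by open edges. There are at most $k+1$ terms, and $(k+1)^\epsilon=1+\ell/2$. Convexity therefore gives
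$$
g_v\le(1+\ell/2)\Big(1+(1-\ell)\sum_{v'}g_{v'}\Big)\le\frac32+(1-\ell/2)\sum_{v'}g_{v'},
$$
with sums over all children of $v$. Summing over $v$ yields
$$
\sum_{\text{roots}}g_v+\frac\ell2\sum_{\text{non-roots}}g_v\le\frac{3n}2.
$$
The top vertex of a cluster is either a root or lies below a closed edge, and the state of the edge above $v$ is independent of $M_v$. Hence
$$
\sum_v\mathbb E|\mathcal C(v)|^\epsilon=\mathbb E\sum_{\text{clusters }\mathcal C}|\mathcal C|^{1+\epsilon}=\sum_{\text{roots}}g_v+\ell\sum_{\text{non-roots}}g_v\le3n.
$$
The claim follows from $\min\{1,s\}\le s^\epsilon$. □

*Proof of Theorem 2.* Let $R=\sup_{\lambda\in\Lambda}|\lambda|$, and assume $\Delta\ge1$.

(i) Call factor $t$ *good* if $F_t\le B$. A good factor is closed with probability at least $\ell=e^{-2RB}$. The event $s\in C_t$ requires all factors strictly between $s$ and $t$ to be open. Thus $\sum_{t\text{ good}}\mathbb P(s\in C_t)\le1+2/\ell$ for each $s$, and
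$$
L\le\frac1n\sum_tF_t\mathbf 1(F_t>B)+\frac{B(1+2/\ell)}{n^{3/2}}\sum_sF_s.
$$
The hypothesis implies $\sum_sF_s=O(n)$. Let $n\to\infty$ and then $B\to\infty$. The stationary case follows from the ergodic theorem.

(ii) and (iii). Suppose that $V$ is partitioned into *bags*, and join two bags when an edge of the graph joins them. Assume that the resulting graph is a forest, and that each bag has at most $k$ neighbors and meets at most $k$ scopes. A scope is a clique, so it meets at most two bags.

Close an edge of the forest when all factors meeting both of its bags are closed. These events are independent. Suppose that each has probability at least $\ell$. Linked vertices lie in bags of the same cluster, so
$$
K_a\le k(B+1)\sum_{\text{bags }v\text{ meeting }V_a}|\mathcal C(v)|.
$$
Lemma 3 now gives
$$
L\le3k^2(B+1)^2n^{-\epsilon/2},\qquad\epsilon\ge\frac{\ell}{3\log(k+1)}.
$$

For (ii), take single vertices as bags, with $k=\Delta+1$ and $\ell=\ell_n$.

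For (iii), we use a theorem of Ding and Oporowski (1995): a graph of treewidth at most $w$ and maximum degree at most $\Delta$ has a partition into bags of size at most $24w\Delta$ whose quotient is a forest. Each vertex lies in at most $2^\Delta$ cliques, and $\ell_a\ge e^{-2B(1+R)}$. We may therefore take $k=24w\Delta2^\Delta$ and $\ell=e^{-2B(1+R)k}$. □

The following converse is proved in Section 5.

**Theorem 3.** *In each of the settings below there are binary models with $d=1$ and $|f_a|\le1$, on graphs of maximum degree at most $5$, and a constant $c>0$, such that for all large $n$,*
$$
c\le I(\lambda)\le1/c\quad\text{and}\quad\mathcal E(\lambda,1)\ge c\qquad\text{for every }\lambda\in[-1,1]. \tag{9}
$$

*(i) For any given $A>0$: forests whose edge factors satisfy $\ell_a\ge A/\log n$.*

*(ii) For any given $\delta>0$: graphs of treewidth at most $\delta\log\log n$, with offsets bounded in terms of $\delta$.*

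*(iii) Planar graphs, with offsets bounded by an absolute constant.*

Say that a class of graphs has the *generic Central Limit property* if the following holds for all $\Delta,B,d,\Lambda,\kappa$ and $u$. Along every sequence of $B$-bounded models on graphs of the class with maximum degree at most $\Delta$ and $n\to\infty$,
$$
\int_{\{\lambda\in\Lambda:\ u^TI(\lambda)u\ge\kappa\}}\mathcal E(\lambda,u)\,d\lambda\to0.
$$

**Corollary 1.** *(i) Let $w_n\ge1$. The class of all graphs whose treewidth is at most $w_n$, where $n$ is the number of vertices, has the generic Central Limit property if and only if $w_n=o(\log\log n)$.*

*(ii) A minor-closed class has this property if and only if its treewidth is bounded.*

*Proof.* Sufficiency follows from Theorems 1(i) and 2(iii), using $\mathcal E\le2$ to pass from cubes to $\Lambda$.

If $w_n\ge\delta\log\log n$ along a subsequence, apply Theorem 3(ii) along it. For (ii), the graphs excluding a fixed planar minor have bounded treewidth (Robertson and Seymour, 1986). So a minor-closed class of unbounded treewidth contains every planar graph, and Theorem 3(iii) applies. □

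### 3.4 Discussion

**The exceptional set is needed.** Take labels $\pm1$ on the complete binary tree with $k$ levels, with vertex features $y_v$ and edge offsets $Jy_vy_{v'}$. Theorem 2(ii) applies. Put $\theta=\tanh J$ and $R_j=\sum_{0\le i<j}(2\theta)^i$. Then
$$
S=R_kY_{\text{root}}+\sum_{v\ne\text{root}}R_{k-\operatorname{depth}(v)}\big(Y_v-\theta Y_{\operatorname{parent}(v)}\big).
$$
At $\lambda=0$ the terms are orthogonal. If $2\theta^2>1$, the last sum has variance at most $R_k^2(1-\theta^2)/(2\theta^2-1)$. For large $J$, the standardized sum therefore stays close to a two-point law.

**Other functionals.** Sinn and Chen (2013) treat general functionals of an infinite chain at any weight vector satisfying their moment condition. Theorem 1 concerns linear combinations of the features in a finite model at generic weights, so it does not contain their theorem.

The restriction to features is needed on trees. If $J$ is regarded as the only weight in the preceding example, then $\sum_vY_v$ is non-normal for all large weights.

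**Non-degeneracy.** Consider bounded models of bounded degree with a fixed label set. Suppose that, at a positive fraction of the vertices, a change of label can move $u^TS$ by at least a fixed positive amount, whatever the other labels are. Condition on all labels outside a large independent set of such vertices. This shows that $u^TI(\lambda)u$ is bounded away from zero on $\Lambda$.

**Random observations.** The constant in Theorem 1(i) does not depend on $x$. The bound can therefore be integrated against any law of the observations, however strongly dependent they are.

## 4 ESTIMATION OF THE WEIGHTS AND THE ASYMPTOTIC VARIANCE

Suppose that a single labeling $Y\sim\mathbb P_{\lambda_n}$ is observed. Write $I_n=I(\lambda_n)$.

**Theorem 4.** *Assume (A1), let $\Lambda_n$ be as in Theorem 1(ii), and let $\lambda_n\in\Lambda_n$ satisfy (A2). With probability tending to one, $\lambda\mapsto\mathbb P_\lambda(Y)$ has a unique maximizer $\hat\lambda_n\in\mathbb R^d$. Moreover:*

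*(i) $(nI_n)^{1/2}(\hat\lambda_n-\lambda_n)\xrightarrow{d}\mathcal N(0,\mathrm{Id})$.*

*(ii) $I_n^{-1/2}I(\hat\lambda_n)I_n^{-1/2}\to\mathrm{Id}$ in probability.*

*(iii) Both of the statistics*
$$
n(\hat\lambda_n-\lambda_n)^TI(\hat\lambda_n)(\hat\lambda_n-\lambda_n)\quad\text{and}\quad2\log\frac{\mathbb P_{\hat\lambda_n}(Y)}{\mathbb P_{\lambda_n}(Y)}
$$
*converge in distribution to $\chi^2_d$.*

*Proof.* We use the usual convexity argument (Hjort and Pollard, 1993). In the coordinates $\lambda=\lambda_n+(nI_n)^{-1/2}k$, the log-likelihood ratio is
$$
k^T\zeta_n-\Phi_n(k),\qquad\Phi_n(k)=\log\mathbb E_{\lambda_n}e^{k^T\zeta_n}.
$$
It is strictly concave, since $\zeta_n$ is not supported on a hyperplane. By (2) and (A2), $\Phi_n(k)\to|k|^2/2$ locally uniformly.

Fix $R,\delta>0$. For large $n$, on the event $|\zeta_n|\le R$, the log-likelihood ratio is larger at $k=\zeta_n$ than anywhere on the sphere $|k-\zeta_n|=\delta$. It then has a unique maximizer $\hat k_n$, which lies inside this sphere. Since $\zeta_n$ is tight, $\hat k_n-\zeta_n\to0$ in probability, and twice the maximum equals $|\zeta_n|^2+o_P(1)$. This proves (i) and the statement about the likelihood ratio.

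The functions $e^{\Phi_n}$ extend to entire functions on $\mathbb C^d$, bounded in modulus by $e^{\Phi_n(\operatorname{Re}k)}$. They are thus locally uniformly bounded, and they converge on $\mathbb R^d$. By Montel's theorem and the identity theorem, they converge locally uniformly together with their derivatives. Hence, locally uniformly in real $k$,
$$
I_n^{-1/2}\,I\big(\lambda_n+(nI_n)^{-1/2}k\big)\,I_n^{-1/2}=\nabla^2\Phi_n(k)\to\mathrm{Id}.
$$
Inserting $\hat k_n$ proves (ii). Together with (i), this gives the limit of the Wald statistic. □

Algorithm 1 of Sinn and Chen (2013) estimates the variance by resampling the labels. When it is applied to a feature sum $u^TS$ with the weights $\hat\lambda_n$, its output tends to $u^TI(\hat\lambda_n)u$ as the number of replications grows. Part (ii) therefore answers their question about estimated weights in the following form: the estimate is consistent in probability for feature sums of finite models, at generic non-degenerate weights.

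Part (iii) gives confidence regions with asymptotically correct coverage at these weights. It does not certify a prescribed null value, which may lie in the exceptional set.

## 5 COUNTEREXAMPLES

**Construction.** The examples consist of about $\sqrt n$ independent blocks of size about $\sqrt n$. The observations are chosen so that, at every weight, some block is undecided between two phases.

Let $H$ be a graph with $s$ vertices, where $\sqrt n/4\le s\le\sqrt n$. Take $r=\lfloor n/s\rfloor\ge s$ disjoint copies of $H$, with labels $\pm1$. The remaining vertices are isolated and carry no factors. Give the $i$th copy the observation $x_i=-1+(2i-1)/r$. Each of its vertices has feature $y_v$ and offset $-x_iy_v$. Each edge has feature zero and offset $Jy_vy_{v'}$, where $J\ge0$.

**Lemma 4.** *Open the edges of $H$ independently with probability $\tanh J$, and suppose that any two vertices are connected with probability at least $\alpha>0$. Then (9) holds with $c$ depending only on $\alpha$.*

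*Proof.* Let $\chi(h)$ be the variance of the sum of the labels in the Ising model on $H$ with coupling $J$ and field $h$. Then $\operatorname{Var}_\lambda S=\sum_i\chi(\lambda-x_i)$.

At zero field, the correlation of two labels equals their connection probability in the random-cluster model with edge parameter $1-e^{-2J}$ and cluster weight $2$. That model dominates independent percolation with parameter $\tanh J$ (Grimmett, 2006, Theorems 1.16 and 3.21). Hence $\chi(0)\ge\alpha s^2$.

The derivative $\chi'$ is a third central moment, so $|\chi'|\le2s\chi$. Thus $\chi$ changes by a factor of at most $e^2$ over a distance $1/r$. Every $\lambda\in[-1,1]$ is within $1/r$ of some $x_i$, and that block has variance at least
$$
e^{-2}\alpha s^2\ge\frac{\alpha n}{16e^2}.
$$

For an upper bound, note that $\int_{\mathbb R}\chi=2s$, because $\chi$ is the derivative of the mean. Comparing each $\chi(\lambda-x_i)$ with its average over the interval of length $2/r$ centered at $\lambda-x_i$ gives
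$$
\operatorname{Var}_\lambda S\le e^2\,\frac r2\cdot2s\le e^2n.
$$
This proves the bounds on $I(\lambda)$.

Write the standardized sum as $\xi+\xi'$, where $\xi$ is the centered contribution of the block just selected. The two terms are independent, with
$$
|\xi|\le\frac{2e}{\sqrt\alpha},\qquad\operatorname{Var}\xi\ge\frac\alpha{16e^4},\qquad\mathbb E\xi'^2\le1.
$$
Suppose that $\mathcal E\to0$ along some sequence of such models and weights, with $\alpha$ fixed. Passing to a subsequence expresses $\mathcal N(0,1)$ as a convolution with a bounded, non-degenerate factor. This contradicts the theorem of Cramér (1936) that every convolution factor of a normal law is normal or degenerate. □

**Lemma 5.** *Close the edges of a $k\times m$ grid, $k\ge m\ge2$, independently with probability $q\le1/12$. Then any two given vertices are disconnected with probability at most $C\big(q+km(6q)^m\big)$, where $C$ is an absolute constant.*

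*Proof.* This is Peierls' argument. If the vertices are disconnected, some minimal edge cut separating them is closed. Both sides of such a cut are connected, and its dual is a self-avoiding path or circuit. So at most $j3^j$ such cuts with $j$ edges contain a given edge. The cuts with $j\ge m$ contribute at most $2km\sum_{j\ge m}j(3q)^j$.

If $j<m$, some row and some column contain no cut edge, and they lie on the same side. Every row or column meeting the other side must then contain a cut edge. That side is connected, so it fits in a $j\times j$ square, and it contains one of the two vertices. The cut therefore contains one of $O(j^2)$ specified edges. These cuts contribute $O\big(\sum_{j\ge1}j^3(3q)^j\big)=O(q)$. □

*Proof of Theorem 3.* We choose $H$ and $J$ in Lemma 4. Throughout, $n$ is large.

(i) Let $H$ be the largest complete binary tree with at most $\sqrt n$ vertices, and let $e^{-2J}=A/\log n$. The edge factors have $\ell_a=A/\log n$, and $\tanh J\ge1-2A/\log n$. The diameter of $H$ is at most $2\log n$, so we may take $\alpha=e^{-5A}$.

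(ii) Let $m=\lfloor\frac\delta2\log\log n\rfloor$. Let $H$ be the Cartesian product of a path with $m$ vertices and a complete binary tree with $k$ levels, where $k$ is maximal subject to $(2^k-1)m\le\sqrt n$. Then $s\ge\sqrt n/3$ and $m\le k\le\log n$. The maximum degree is $5$. The treewidth is less than $2m$, as one sees by taking as bags the pairs of paths over adjacent tree vertices.

Fix a vertex $o$ over the root. Every vertex lies together with $o$ in a $k\times m$ grid, namely the one over a path from the root to a leaf. Choose $J$, depending only on $\delta$, so that $q=1-\tanh J$ satisfies
$$
q\le\tfrac1{12},\qquad Cq\le\tfrac18,\qquad\tfrac\delta2\log\tfrac1{6q}\ge3.
$$
Then $km(6q)^m\to0$. By Lemma 5, each vertex is connected to $o$ with probability at least $3/4$, so we may take $\alpha=1/2$.

(iii) Let $H$ be the square grid of side $\lfloor n^{1/4}\rfloor$. For a large absolute constant $J$, Lemma 5 gives $\alpha=1/2$. The disjoint union of the copies is planar. □

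## 6 CONCLUSIONS

For generic weights with non-degenerate covariance, a Lindeberg condition on independent percolation is enough for the Central Limit Theorem and for likelihood inference from a single labeled graph. For bounded models of bounded degree, it identifies $o(\log\log n)$ as the exact treewidth condition. On trees of bounded degree with bounded features, it gives the sharp condition $\ell_n\log n\to\infty$.

Three questions remain open. First, the exponent $1/4$ in Theorem 1 is not claimed to be optimal. Second, Theorem 3 proves necessity for classes of graphs, but it does not decide whether an individual sequence of graphs with large percolation clusters must carry a counterexample. Random regular graphs are a natural test case. Third, it would be useful to have a criterion, computable from the data, which certifies that the true weights avoid the exceptional set.
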